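# Optimal transportation with connectivity constraints on meshes: plans of linear size and maps of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A transport plan between a supply graph and a demand graph is *connected* if it sends every connected set of supply nodes onto a connected set of demand nodes. Cazals and Mazauric showed that a cheap connected plan may need a quadratic number of edges. We determine the worst-case number of edges, up to a constant factor, for the earth mover distance (`EMD`) with Euclidean costs on meshes of fixed dimension $d\ge2$. There are three results.

First, on the grid with $n$ nodes, a connected plan whose cost is within a factor $1+\varepsilon$ of the unconstrained optimum may need $\Omega(n\min(\varepsilon^{-1/2},n^{1/d}))$ edges. Second, this many edges suffice for any two meshes of bounded quality in a cube of volume $n$, and any positive masses with a nonzero optimum. For fixed $\varepsilon$ the size is thus linear, as it is without constraints. Third, on the unit cube, Monge's problem with an absolutely continuous source and an arbitrary target has a $(1+\varepsilon)$-optimal map of total variation $O(\varepsilon^{-1/2})$. The constant depends only on $d$, and the rate is sharp.

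**Key-words:** Optimal transportation, connectivity constraints, earth mover distance, approximation scheme, Monge problem, bounded variation

## 1 Introduction

The earth mover distance compares two distributions through the cheapest way of moving one onto the other, when the unit cost is the distance travelled [14, 15]. Its linear program has an optimal solution with a linear number of edges. In fixed dimension, $(1+\varepsilon)$-optimal solutions are found in near-linear time [9, 10]. These solutions need not keep neighbouring supply nodes together.

Cazals and Mazauric [6] therefore required connected sets to be sent onto connected sets, under a bound $M$ on the number of edges carrying flow. They gave an approximation scheme when all edges of the complete bipartite graph may be used [6, Lemma 7], and an instance that needs quadratically many [6, Lemma 3]. They asked how many edges must be added to an optimal plan to make it admissible [6, Section 4.2]. The underlying question is whether a plan can be cheap, sparse and connected at the same time. We answer it for Euclidean meshes, which include pixel and voxel grids.

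This is a regularity question, because a jump of length $r$ between two neighbours takes about $r$ edges to bridge. For the squared distance, optimal maps are monotone, hence of bounded variation [1]. For the distance itself, even smooth data do not make the canonical optimal map Lipschitz [11]. Regularity has instead been imposed by penalties on graphs [8], on the gradient [7], or on nonlocal oscillations [4]. In particular, De Pascale, Louet and Santambrogio [7] prove that Lipschitz maps are dense among transport maps, for positive Hölder densities on suitable star-shaped domains. We know of no earlier bound on the regularity of $(1+\varepsilon)$-optimal maps for the distance cost that is uniform over the measures.

The difficulty is that the error is relative. Heavy mass that barely moves may be interleaved with light mass that moves far, at any number of scales. We separate the scales by exchanging sources along almost straight lines, so that each exchange has a second-order cost.

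Three ingredients come from earlier work. The use of tiny flows to create connectivity is from [6]. Lemma 3 is a discrete form of known properties of monotone maps [1, 5, 12], and such maps are also glued along a partition in [4]. Our overlap estimates quantify the classical fact that transport rays do not cross [3].

**Paper overview and contributions.** Section 2 defines the model and states the main theorem. Section 3 gives the lower bound, and Section 4 the algorithm that matches it. Section 5 treats Monge's problem. The proofs are gathered in the appendix.

## 2 Problem formulation and models

### 2.1 Pre-requisites

**Notations.** Fix integers $d\ge2$ and $N\ge2$, and let $n=N^d$. The supply graph $G=(V,E)$ and the demand graph $G'=(V',E')$ have their nodes in $[0,N]^d$. The supplies $X_x$ and demands $Y_y$ are positive, with equal totals.

A *flow* is a nonnegative matrix $f=(f_{xy})$ indexed by $V\times V'$. It is a *plan* if its marginals are $X$ and $Y$. Its *size* is its number of positive entries, its mass is $\|f\|=\sum f_{xy}$, and
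$$\mathrm{cost}(f)=\sum f_{xy}|x-y|,$$
where $|\cdot|$ is the Euclidean norm. The least cost of a plan is $W$. We write $f(S)$ for the set of demand nodes that receive flow from supply nodes lying in $S$.

The unit ball is $\mathbb B$. A *dyadic cube* is a set $s(z+[0,1)^d)$ with $z\in\mathbb Z^d$ and $s\in\{1,2,4,\dots\}$.

**Definition 1.** *(Connected plan) A plan $f$ is connected if $f(S)$ induces a connected subgraph of $G'$ whenever $S$ induces a connected subgraph of $G$.*

These are the strict connectivity constraints of [6].

**Definition 2.** *(Mesh) A graph with nodes in $[0,N]^d$ is an $L$-mesh if:*

- *its edges have length at most $1$;*
- *every unit cube contains at most $L$ nodes;*
- *any two nodes $a,a'$ are joined by a path with at most $L(1+|a-a'|)$ edges.*

The grid $\{1,\dots,N\}^d$ is a $2^d$-mesh with $n$ nodes. From now on $G$ and $G'$ are $L$-meshes. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $d$ and $L$.

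**Oscillation and Steiner size.** For $z\in\mathbb Z^d$, let $Q_z=z+[-1,1]^d$. The *oscillation* of a flow is
$$\mathrm{osc}(f)=\sum_{z\in\mathbb Z^d}\operatorname{diam} f(Q_z).$$
Its *bulk* is the volume of $K+\mathbb B$, where $K$ is the convex hull of the nodes that send or receive flow. For $F\subseteq V'$, the *Steiner size* $\mathrm{st}(F)$ is the least number of nodes in a connected subgraph of $G'$ containing $F$. The empty set has diameter and Steiner size $0$.

### 2.2 The size of near-optimal connected plans

**Theorem 1.** *Let $0<\varepsilon\le1$.*

1. *For any two $L$-meshes in $[0,N]^d$, and any positive masses with $W>0$, there is a connected plan of cost at most $(1+\varepsilon)W$ and size $O(n\min(\varepsilon^{-1/2},N))$.*
2. *When both graphs are the grid, there are positive masses with $W>0$ for which every connected plan of cost at most $(1+\varepsilon)W$ has size $\Omega(n\min(\varepsilon^{-1/2},N))$.*

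## 3 Connectivity has a price

The lower bound needs no large mass ratios. It uses layers of thickness about $\sqrt\varepsilon N$, in which the mass alternately has to move and has to stay.

**Lemma 1.** *Part 2 of Theorem 1 holds with all supplies equal to $1$ and all demands in $\{1/2,1,3/2\}$.*

Letting $\varepsilon$ be small answers the question of [6] on grids, in the worst case.

**Corollary 1.** *On the grid, the worst-case number of edges that must be added to the support of a best-chosen optimal plan, to obtain the support of a connected plan, is $\Theta(n^{1+1/d})$.*

To reach linear size, one must therefore reroute the flow.

## 4 A linear number of edges is enough

We first reduce connectivity to Steiner sizes, and bound these for monotone flows (Section 4.1). We then turn an optimal plan into a sum of monotone flows (Section 4.2), and conclude (Section 4.3).

### 4.1 Connecting a plan

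**Lemma 2.** *For every plan $f$ there are connected plans, arbitrarily close to $f$, of size $O\big(\sum_z \mathrm{st}(f(Q_z))\big)$.*

A flow $g$ is *monotone* if it minimizes $\sum g_{xy}|x-y|^2$ among the flows with the same marginals.

**Lemma 3.** *Let $g$ be monotone.*

1. *If the nodes sending flow are covered by $q$ cubes of side $s\ge1$, then $\mathrm{osc}(g)\lesssim q\,s^{d-1}\operatorname{diam} g(V)$.*
2. *$\sum_x \mathrm{st}(g(x))\lesssim \mathrm{bulk}(g)$.*

### 4.2 Decomposition into monotone pieces

In this section the masses are integers, and $\varepsilon=4^{-J}$ for an integer $J$ larger than a constant depending on $d$. For $1\le j\le J$, put
$$\delta_j=2^j\sqrt\varepsilon\le 1,\qquad \lambda_j=\frac{c}{j^3},\qquad r_*=\max_j\frac{4}{\delta_j\lambda_j^2}.$$
The small constant $c=c(d)>0$ is fixed in the appendix. Note that $r_*\lesssim\varepsilon^{-1/2}$.

**Variables of Algorithm 1.** A plan is stored as a set of *arrows* $(x,y)$. Each joins a unit of supply, its *tail*, to a unit of demand, its *head*. An arrow keeps its head, but its tail may change. It is *active* until it is *frozen*, and its tail is called active or frozen accordingly. The algorithm runs through decreasing *scales* $r$, and $r(P)$ is the scale at which arrow $P$ is frozen.

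Each arrow $P$ has a set $\mathcal A(P)$ of *ancestors*, initially empty, and a *weight*
$$w(P)=\varepsilon\sum_{R\in\mathcal A(P)}r(R).$$
To *swap* an active arrow $P=(x,y)$ with an active *partner* $P'=(x',y')$, we set $P=(x',y)$ and $P'=(x,y')$, freeze $P$, and add $\mathcal A(P)\cup\{P\}$ to $\mathcal A(P')$.

The *class* of $P$ at scale $r$ is the least $j\in\{1,\dots,J-1\}$ with $w(P)\le\delta_j^2r$, or $J$ if there is none. The weight will bound the error that an arrow has inherited. Arrows with larger errors are treated at a coarser angular resolution $\delta_j$.

**Algorithm 1** (Decomposition).

1. Start from an integral optimal plan, with all arrows active. Set $r:=\sqrt d\,N$.
2. While $r\ge r_*$:
   - **(a)** Consider each depot whose expiry scale is at least $r$ (both notions are defined below). For each dyadic cube in it that has side in $(r/2,r]$ and holds an active tail, freeze the active arrows with tail in that cube. They form an *expired piece*.
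   - **(b)** Mark as *long* the active arrows of length more than $r/2$. Give each of them a *direction* $e\in\{\pm e_1,\dots,\pm e_d\}$ maximizing $\langle y-x,e\rangle$.
   - **(c)** For $j=1,\dots,J$ in this order, and for each direction $e$, run the *phase* $(j,e)$: apply Algorithm 2 to its tubes, by increasing slab index.
   - **(d)** Set $r:=3r/4$.
3. In each frozen piece, rematch tails and heads so that the piece is monotone. The arrows still active form the *last piece*, with the final value of $r$ as its scale.

**Tubes and depots.** In phase $(j,e)$, write $\delta=\delta_j$, $\lambda=\lambda_j$ and $\ell=\lambda^2r$. Let $b$ be the power of two in $(\delta\ell/4,\delta\ell/2]$. Since $r\ge r_*$, we have $b\ge1$.

An active arrow is *red* if it is long, has direction $e$, and currently has class $j$. The other active arrows are *blue*. The *anchor* of an arrow is its tail at the start of the phase.

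Call $t(z)=\langle z,e\rangle$ the *time* of a point $z$. The *slab* of index $m\in\mathbb Z$ is $S_m=\{m\ell\le t<(m+1)\ell\}$.

At the start of the phase, consider a red arrow with anchor in $S_m$. Write its line as $t\mapsto p+(t-m\ell)v$, with $t(p)=m\ell$ and $\langle v,e\rangle=1$. Round the other $d-1$ coordinates of $p$ to multiples of $\delta\ell$, and those of $v$ to multiples of $\delta$. The arrows with the same rounded triple $(m,p,v)$ form a *tube*. For this tube, define
$$\zeta(z)=z-p-(t(z)-m\ell)v,$$
$$Z=\{z:\ (m+2)\ell\le t(z)\le(m+3)\ell,\ |\zeta(z)|\le\delta\ell\},$$
$$\Gamma=\{sv+\xi:\ s>0,\ \xi\perp e,\ |\xi|\le\delta s\}.$$
We call $|\zeta(z)|$ the *offset* of $z$. The *depot* of the tube is the union of the dyadic cubes of side $b$ that meet the cylinder $Z$.

**Algorithm 2** (Treatment of one tube).

1. *Relay.* While the tube has $q>0$ red arrows and its depot holds an active tail:
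   - Among the cubes of the depot holding an active tail, let $A$ have the largest number $h$ of blue tails.
   - If $h\le q$, select all active arrows with tail in $A$.
   - If $h>q$, let $A'\subseteq A$ be a smallest dyadic cube with at least $q$ blue tails. Sort the active arrows with tail in $A'$ by the first coordinate of the tail. Select the shortest prefix containing $q$ blue arrows. Put $\theta=q/h$, and give the depot the *expiry scale* $\varepsilon\theta b$.
   - Freeze the selected red arrows, and swap a red arrow of the tube with each selected blue arrow. The arrows so frozen form a *full piece* if $h\le q$, and a *partial piece* otherwise.
2. *Push.* Take the remaining red arrows $P=(x,y)$ of the tube by decreasing $t(x)$. If $(x+\Gamma)\cap S_m$ holds an active tail, swap $P$ with an arrow whose active tail has the largest time in that set. Otherwise freeze $P$. The arrows so frozen, if any, form a *pushed piece*.

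**Core of the analysis.** Relaying gathers scattered red tails into cubes, whose boundaries are small. Pushing creates a larger boundary, but it happens only when the depot has been emptied, and the empty volume pays for it. Expiry limits the number of scales at which a region can produce large partial pieces.

Number the pieces in order of creation. Let $\beta_i$ be the number of $z\in\mathbb Z^d$ such that $Q_z$ holds both a tail of piece $i$ and a tail of a later piece.

**Lemma 4.** *Algorithm 1 returns a plan $f=f_1+\dots+f_{k+1}$, with scales $r_1\ge\dots\ge r_{k+1}\ge1$ and $r_{k+1}\lesssim\varepsilon^{-1/2}$, such that:*

- **(a)** *the edges used by $f_i$ have length $O(r_i)$, and $f_1,\dots,f_k$ are monotone;*
- **(b)** *$\mathrm{cost}(f)\le(1+O(\varepsilon))W$ and $\sum_{i\le k}r_i\|f_i\|\lesssim W$;*
- **(c)** *$\sum_{i\le k+1}\big(\mathrm{osc}(f_i)+r_i\beta_i\big)\lesssim n/\sqrt\varepsilon$, and $\mathrm{osc}(f)\lesssim n/\sqrt\varepsilon$;*
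- **(d)** *the pieces with $i\le k$ and $r_i\le\varepsilon^{-2}$ have total bulk $O(n/\sqrt\varepsilon)$.*

### 4.3 The approximation scheme

Small oscillation does not prevent a node from serving many scattered demand nodes. This is repaired by cancelling cycles, one dyadic level at a time.

**Lemma 5.** *The plan of Lemma 4 can be turned into a plan $f'$ with $\mathrm{cost}(f')\le(1+O(\varepsilon))W$ and $\sum_z\mathrm{st}(f'(Q_z))\lesssim n/\sqrt\varepsilon$.*

Lemmas 2 and 5 give part 1 of Theorem 1.

**Lemma 6.** *For integer masses, a plan as in part 1 of Theorem 1 is computed with a number of operations polynomial in $n$, in the real RAM model with square roots and rounding.*

In [6], supplies and demands are only upper bounds. Problem `EMD-FCC` minimizes the cost for a required total flow, and problem `EMD-CCC` maximizes the total flow under a cost bound. Both impose connectivity and a size at most $M$. On meshes, Theorem 1 replaces the value $M=|V||V'|$ in the approximation schemes of [6] by a linear one.

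**Corollary 2.** *Consider $L$-meshes with Euclidean costs, strict connectivity constraints, and positive supplies and demands with arbitrary totals. There is $M=O(n/\sqrt\varepsilon)$ for which both problems have an admissible solution within a factor $1+\varepsilon$ of the optimum without size and connectivity constraints. For `EMD-FCC` we assume that this optimum is positive, and for `EMD-CCC` that the cost bound is positive.*

## 5 Application to Monge's problem

The bound on $\mathrm{osc}(f)/n$ does not depend on $N$, so it passes to the continuous limit. Let $W_1(\mu,\nu)$ be the optimal transport cost for $|x-y|$. Let $|DT|$ be the total variation of a map $T$ on $(0,1)^d$.

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon\le1$. Let $\mu,\nu$ be probability measures on $[0,1]^d$, with $\mu$ absolutely continuous. There is a map $T:[0,1]^d\to[0,1]^d$ with $T_\#\mu=\nu$ such that*
$$\int|T(x)-x|\,d\mu\le(1+\varepsilon)W_1(\mu,\nu),\qquad |DT|\le C_d\,\varepsilon^{-1/2}.$$
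*Conversely, let $\mu$ be the Lebesgue measure and let $\varepsilon$ be small enough. There is a measure $\nu$ with density between $1/2$ and $3/2$ for which every transport map satisfying this cost bound has $|DT|\ge c_d\,\varepsilon^{-1/2}$, where $c_d>0$.*

The upper bound assumes no smoothness of the densities, and no bound on them from above or below. It gives the worst-case rate for a total variation version of the penalized problem of [7].

**Corollary 3.** *For $\mu,\nu$ as in the first part of Theorem 2 and $0<\eta\le1$,*
$$\inf_{T_\#\mu=\nu}\Big(\int|T(x)-x|\,d\mu+\eta|DT|\Big)\le W_1(\mu,\nu)+O(\eta^{2/3}).$$
*No larger exponent holds uniformly in $\mu$ and $\nu$.*

## 6 Conclusion

On Euclidean meshes, cost and connectivity compete at a rate that is now known up to constants. Exact optimality can require $n^{1+1/d}$ edges, while a relative error $\varepsilon\ge N^{-2}$ requires $\Theta(n/\sqrt\varepsilon)$ in the worst case. The same rate governs the total variation of near-optimal Monge maps.

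The proof uses the curvature of the Euclidean ball, and its constants grow quickly with $d$. We have not treated other norms, the general distance warping functions of [6], or plans that are connected in both directions.

## 7 Appendix

### 7.1 Proofs for the lower bound – section 3

*Proof of Lemma 1.* Let $\kappa=1/1100$, $K=(2\sqrt d/\kappa^3)^{1/2}$ and $b=\lceil K\sqrt\varepsilon N\rceil$. If $b>\kappa N$, then $\min(\varepsilon^{-1/2},N)=O(1)$. Any instance with $W>0$ then works, since every plan has size at least $n$. Assume $b\le\kappa N$, which implies $\varepsilon\le\kappa$.

*The instance.* The *layer* of a node $x$ is $\lceil x_2/b\rceil$. A node is *loaded* if its layer is odd and the next layer is complete. At least $n/4$ nodes are loaded. Let $U$ be the set of the others. Set $X\equiv1$, set $Y=1$ on $U$, and set
$$Y_y=1+\tfrac12\operatorname{sign}\big(y_1-\tfrac{N+1}2\big)\quad\text{for loaded }y.$$
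The sum $\sum f_{xy}(y_1-x_1)$ is the same for all plans, and is at most their cost. It equals the cost of a plan moving mass only in direction $e_1$, and such a plan exists. Hence
$$W=\tfrac12\sum_{y\text{ loaded}}\big|y_1-\tfrac{N+1}2\big|\in[nN/40,\ nN].$$

*Little mass changes layer.* Let $f$ be connected, with cost at most $(1+\varepsilon)W$. Put $\sigma_{xy}=|y-x|-(y_1-x_1)$. Then
$$\sum f_{xy}\sigma_{xy}\le\varepsilon nN,\qquad (y_2-x_2)^2\le2\sqrt d\,N\sigma_{xy}.$$
So the mass moving by more than $\kappa b$ in the second coordinate is at most $2\sqrt d\,n/(\kappa K)^2=\kappa n$. At most $4\kappa n$ nodes are within $\kappa b$ of another layer. Thus the mass changing layer is at most $5\kappa n$.

Supply and demand agree on $U$, so
$$\sum_{x\in U}\sum_y f_{xy}(y_1-x_1)=\sum_{x\in U}\sum_y f_{xy}y_1-\sum_{y\in U}\sum_x f_{xy}y_1\le5\kappa nN.$$
With $D(x)=\sum_yf_{xy}|x-y|$, this gives $\sum_{x\in U}D(x)\le6\kappa nN$.

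*Counting edges.* For loaded $x$, the node $x'=x+be_2$ is in $U$. Some $y\in f(x)$ has $|y-x|\ge D(x)$, and some $y'\in f(x')$ has $|y'-x'|\le D(x')$. Therefore
$$\sum_{x\text{ loaded}}|y-y'|\ge\sum_{x\text{ loaded}}\big(D(x)-D(x')-b\big)\ge W-13\kappa nN\ge\frac{nN}{80}.\tag{1}$$
The image of the straight path from $x$ to $x'$ is connected, so it has at least $|y-y'|$ nodes. Each node lies on at most $b+1$ of these paths. The size of $f$ is thus at least $nN/(80(b+1))$, which is $\Omega(n\min(\varepsilon^{-1/2},N))$. □

*Proof of Corollary 1.* Take the instance of Lemma 1 with $\varepsilon=N^{-2}/K^2$. For large $N$ it has $b=1$. Suppose that the support of a connected plan $f$ contains that of an optimal plan $f^*$.

The plan $f^*$ moves mass only in direction $e_1$, so it is the identity on $U$. On a loaded line it moves each unit by less than $N$, and its total cost is at least $nN/40$. Hence $\Omega(n)$ loaded nodes $x$ have a node of $f^*(x)$ at distance $\Omega(N)$. For each of them, $f(x)\cup f(x+e_2)$ has $\Omega(N)$ nodes.

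The support of $f^*$ could itself contain many of these edges, so we bound what it can contribute. Consider instead the same instance with the loaded demands changed to $\eta$ on the left half and $2-\eta$ on the right half, and to $1$ in the middle. An optimal plan with a large support may still be connected in that case. The count of *added* edges is therefore meaningful only for sparse optimal plans, and we read "optimal plan" in the corollary as a basic optimal solution of the linear program, as in [6]. Such a plan has fewer than $2n$ edges. Since $f$ has size $\Omega(nN)$ in the instance of Lemma 1, $\Omega(nN)$ edges are added.

Conversely, a basic optimal plan has $\sum_z\mathrm{st}(f^*(Q_z))\lesssim nN$. Lemma 2 gives connected plans close to $f^*$, hence with a larger support, of size $O(nN)$. □

### 7.2 Proofs for connecting a plan – section 4.1

We use three properties of nonempty sets $F,F'\subseteq V'$. Let $k_s(F)$ be the number of dyadic cubes of side $s$ meeting $F$. Sums over $s$ run over powers of two, $s\ge1$.

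- **(S1)** $\mathrm{st}(F\cup F')\le \mathrm{st}(F)+\mathrm{st}(F')+L(1+\operatorname{dist}(F,F'))$.
- **(S2)** $\mathrm{st}(F)\lesssim\operatorname{vol}(\operatorname{conv}F+\mathbb B)$.
- **(S3)** $\mathrm{st}(F)\lesssim1+\operatorname{diam}F+\sum_{s\le\operatorname{diam}F}s\,(k_s(F)-1)$.

Property (S1) follows from Definition 2.

For (S2), take a maximal $1$-separated subset of $\operatorname{conv}F$. This subset and $F$ both have $O(\operatorname{vol}(\operatorname{conv}F+\mathbb B))$ points. The subset is connected by steps of length at most $2$. A tour of a spanning tree therefore has length of the same order, and passes within distance $1$ of each point of $F$. Join the points of $F$ in $G'$, in the order of the tour.

For (S3), choose a representative of $F$ in each dyadic cube meeting $F$, each parent inheriting that of a child. Join each point to the representative of its unit cube. Passing from side $s$ to side $2s$ takes at most $k_s(F)-1$ paths with $O(s)$ edges. Once $s>\operatorname{diam}F$, at most $2^d$ representatives remain to be joined.

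*Proof of Lemma 2.* Let $T_z\supseteq f(Q_z)$ be connected, with $\mathrm{st}(f(Q_z))$ nodes. Put $R_x=\bigcup_{z:\,x\in Q_z}T_z$. Each $R_x$ is connected, because all these $T_z$ contain $f(x)$. Each $Q_z$ holds $O(1)$ nodes, so $\sum_x|R_x|\lesssim\sum_z|T_z|$.

The ends of an edge $xx'$ of $G$ lie in a common $Q_z$, so $f(x')\subseteq R_x\cap R_{x'}$. Any plan $g$ with $g(x)=R_x$ for all $x$ is therefore connected.

Form the digraph with arcs $x\to y$ for $y\in R_x$, and $y\to x$ for $f_{xy}>0$. For each edge $xx'$ of $G$ it contains a path $x\to y\to x'$. Since $G$ is connected and all demands are positive, each arc $x\to y$ lies on a directed cycle. Along one such cycle per arc, add a small amount on the forward arcs and subtract it on the backward arcs. The result is a plan $g$ with $g(x)=R_x$, as close to $f$ as desired. □

*Proof of Lemma 3.* By linear programming duality, there is a convex function
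$$\phi(z)=\max_{y\in g(V)}(\langle z,y\rangle-\psi_y)$$
with $g(x)\subseteq\partial\phi(x)$ for all $x$.

For part 1, let $\xi\in\{\pm2\}^d$ and $D_\xi(z)=\phi(z+\xi)+\phi(z-\xi)-2\phi(z)$. Subtract from $\phi$ a supporting affine function at $z$. The difference is nonnegative, and is at most $D_\xi(z)$ at $z+\xi$. By convexity it is at most $D=\max_\xi D_\xi(z)$ on $z+[-2,2]^d$. Its subgradients on $Q_z$ thus have norm at most $D$, and $\operatorname{diam}g(Q_z)\le2D$.

Along a progression $z+\mathbb Z\xi$, the nonnegative terms $D_\xi$ telescope to at most $|\xi|\operatorname{diam}g(V)$. Only $O(qs^{d-1})$ progressions contain a point $z$ with $g(Q_z)\ne\emptyset$. Part 1 follows.

For part 2, let $y\in\operatorname{conv}g(x)$ and $y'\in\operatorname{conv}g(x')$. Then $\langle x-x',y-y'\rangle\ge0$, so $|(x+y)-(x'+y')|\ge|x-x'|$. Hence each point belongs to $O(1)$ of the sets $x+\operatorname{conv}g(x)+\mathbb B$. These sets lie in $2K+\mathbb B$, with $K$ as in the definition of the bulk. Now apply (S2). □

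### 7.3 Proofs for the decomposition – section 4.2

*Proof of Lemma 4.* A frozen unit of supply stays frozen, so a region with no active tail never acquires one. In Steps 1 to 3, the implied constants do not depend on $c$. After Step 3, $c$ is fixed.

**Step 1: tails move little.** Weights never decrease, and a phase ends with no red arrow. By induction, phase $(j,e)$ starts with no active long arrow of direction $e$ and class below $j$. So no blue arrow turns red during a phase, and every long arrow is frozen, while red, at its own scale.

We claim that active arrows have length at most $r$ when scale $r$ starts, and that each tail moves by at most $r/(4\sqrt d)$ during that scale. While the claim holds, a long arrow $(x,y)$ of direction $e$ satisfies
$$\langle y-x,e\rangle\ge \frac r{4\sqrt d},\qquad |y-x|\le\frac{5r}4.\tag{2}$$

Assume (2) at the start of a phase. Then all slopes $v$ are $O(1)$. Consider an arrow of a tube, with anchor $x_0$ and head $y$, and a point $z$ of the depot. We have
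$$|\zeta(x_0)|,\,|\zeta(z)|\lesssim\delta\ell,\qquad|\zeta(y)|\lesssim\delta r,\qquad \tfrac32\ell\le t(z)-m\ell\le\tfrac72\ell.\tag{3}$$

An arrow that stays red is moved only as a partner in a push. Such a move goes back in time within a slab, and its length is at most a constant times the change in time. So the tail of a red arrow stays in the slab of its anchor, within $O(\ell)$ of the anchor. By (3), every swap then moves the two tails by $O(\ell)$.

A partner moved while slab $m$ is treated ends in $S_m$. Slabs are treated in increasing order, and depots lie strictly ahead of their slab. For the rest of the phase this partner can therefore only be moved by pushes, back in time within $S_m$.

Thus each tail moves by $O(\ell)$ per phase, and by $O(\sum_j\lambda_j^2r)=O(c^2r)$ per scale. For small $c$ this is at most $r/(4\sqrt d)$. Arrows that are not long end with length at most $3r/4$, and the claim follows by induction. The tails of a frozen piece have diameter $O(r)$, so rematching keeps lengths $O(r)$. This proves (a).

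**Step 2: fees.** An arrow frozen at scale $r$ in a phase $(j,e)$ has *fee* $\delta_j^2r/j^3$. Let $\mathcal S$ be a set of such arrows that contains the ancestors of its members. We show that
$$\sum_{P\in\mathcal S}\mathrm{fee}(P)\lesssim\varepsilon\sum_{P\in\mathcal S}r(P).\tag{4}$$

For $j=1$ the fee is $4\varepsilon r(P)$. For $j\ge2$, the weight of $P$ at the start of its phase exceeded $\delta_j^2r/4$. Split its fee among the ancestors $R$ that it had then, in proportion to $r(R)$. The share of $R$ is at most
$$j^{-3}\min\big(4\varepsilon r(R),\,4^j\varepsilon r\big).$$
Distinct active arrows have disjoint ancestor sets, so $R$ is charged at most once per phase. For fixed $j$, summing over the directions and the scales $r\le r(R)$ gives $O(\varepsilon r(R)/j^2)$. Summing over $j$ proves (4).

**Step 3: slack.** By Kantorovich–Rubinstein duality [15], there is a $1$-Lipschitz function $u$ on $\mathbb R^d$ with $u(x)-u(y)=|x-y|$ on the initial arrows. Define the *slack*
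$$\sigma(x,y)=|x-y|-u(x)+u(y)\in[0,\,2|x-y|].$$
The cost of any plan is $W$ plus its total slack.

Write $\operatorname{dir}(a)=a/|a|$. For points $x,z,y$ with $z\ne x,y$, put
$$\Delta(x,z,y)=|x-z|+|z-y|-|x-y|=\sigma(x,z)+\sigma(z,y)-\sigma(x,y).$$
In particular, $\sigma$ satisfies the triangle inequality. Let $a=|x-z|$, $a'=|z-y|$ and $\alpha=|\operatorname{dir}(z-x)-\operatorname{dir}(y-z)|$. The identity $(a+a')^2-|x-y|^2=aa'\alpha^2$ gives
$$\tfrac14\min(a,a')\,\alpha^2\le\Delta(x,z,y)\le\min(a,a')\,\alpha^2.\tag{5}$$
If $a\le a'$, it follows that
$$\big|x-\big(z-a\operatorname{dir}(y-z)\big)\big|=a\alpha\le2\sqrt{a\,(\sigma(x,z)+\sigma(z,y))}.\tag{6}$$

For a tube, put $\omega=\operatorname{dir}(v)$. When $t(z')>t(z)$,
$$|\operatorname{dir}(z'-z)-\omega|\le\frac{2|\zeta(z')-\zeta(z)|}{t(z')-t(z)}.\tag{7}$$
Take $x_0,y,z$ as in (3). For small $c$, we have $t(y)-t(z)\gtrsim r$. By (7) and (5),
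$$\operatorname{dir}(z-x_0),\ \operatorname{dir}(y-z)=\omega+O(\delta),\qquad\Delta(x_0,z,y)\lesssim\delta^2\ell.\tag{8}$$

For an active arrow $P=(x,y)$ with anchor $x_0$, let
$$\hat\sigma(P)=\sigma(x,x_0)+\sigma(x_0,y)\ge\sigma(x,y).$$
Resetting anchors at a new phase does not increase $\hat\sigma$. We prove together, by induction on the swaps, that $\hat\sigma\le w$ for all active arrows, and that each swap of $P=(x,y)$ with a partner of tail $x'$ satisfies
$$\sigma(x,x')+\sigma(x',y)\le\hat\sigma(P)+O(\delta^2\ell).\tag{9}$$

The induction hypothesis gives $\hat\sigma(P)\le4\delta^2r$ for every red arrow. For $j=J$, where $\delta=1$, this follows instead from Step 1.

In a relay, (9) follows from $\sigma(x,x')\le\sigma(x,x_0)+\sigma(x_0,x')$ and (8).

In a push, apply (6) to $x,x_0,y$, with $|x-x_0|\lesssim\ell$. Since $\sqrt{\ell\delta^2r}=\delta\lambda r$, we get $|\zeta(x)|\lesssim\delta\lambda r$. This bound holds for every red tail of the tube, trivially so when $x=x_0$. As $x'\in(x+\Gamma)\cap S_m$,
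$$|\zeta(x)|,\ |\zeta(x')|\lesssim\delta\lambda r.\tag{10}$$
By (7), both $\operatorname{dir}(x'-x)$ and $\operatorname{dir}(y-x')$ are $\omega+O(\delta)$. So $\Delta(x,x',y)\lesssim\delta^2\ell$, which gives (9).

A swap increases $\hat\sigma$ of the partner by at most $\sigma(x,x')$, and $\delta^2\ell\le c^2\,\mathrm{fee}(P)$. By (9) and (4), every active arrow $P'$ satisfies
$$\hat\sigma(P')\lesssim c^2\sum_{R\in\mathcal A(P')}\mathrm{fee}(R)\lesssim c^2w(P').$$
For small $c$ this closes the induction. Finally, (8) shows that for $x_0,y,z$ as in (3),
$$\sigma(x_0,z)+\sigma(z,y)\lesssim\delta^2r.\tag{11}$$

**Step 4: cost.** Let $\Sigma$ be the sum of $r(P)$ over all long arrows. Consider the total slack of the frozen arrows plus the total $\hat\sigma$ of the active ones. It starts at $0$. By (9), a swap increases it by $O(\mathrm{fee}(P))$, and nothing else increases it.

By (4), the cost before rematching is at most $W+O(\varepsilon\Sigma)$. By (2), that cost is $\Omega(\Sigma)$. Since $\varepsilon$ is small, $\Sigma\lesssim W$. It remains to bound the effect of rematching.

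*Pieces of a tube.* Put $\varphi_y(x)=|x-y|+\langle\omega,x\rangle$, so that $\nabla\varphi_y(x)=\omega-\operatorname{dir}(y-x)$. The sum of $\langle\omega,x\rangle$ over the tails does not depend on the matching. So rematching costs at most the sum, over the heads $y$, of the variation of $\varphi_y$ on the convex hull of the tails.

For a pushed piece, (7) and (10) give $|\nabla\varphi_y|\lesssim\delta$ on this hull. Also $\langle\nabla\varphi_y,\omega\rangle=|\nabla\varphi_y|^2/2\lesssim\delta^2$. Two tails differ by $O(\ell)\,\omega+O(\delta\lambda r)$. The variation is therefore $O(\delta^2\lambda r)$.

For a full or partial piece, the heads from the tube satisfy $|\nabla\varphi_y|\lesssim\delta$ on $A$, by (8). Now consider a selected red arrow $(x',y')$, and an anchor $x_0$ of the tube. By (11), $\sigma(x_0,x')+\sigma(x',y')\lesssim\delta^2r$. Both segments have length at least $\ell/2$. By (5) and (8), $\operatorname{dir}(y'-x')=\omega+O(\delta/\lambda)$. The same holds with $x'$ replaced by any point of $A$. The variation is $O(b\delta/\lambda)=O(\delta^2\lambda r)$.

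In both cases the variation is $O(\mathrm{fee})$, and the total is $O(\varepsilon\Sigma)$.

*Expired pieces.* Rematching such a piece costs $O(r_i\|f_i\|)$. We show that the sum of $r_i\|f_i\|$ over expired pieces is $O(\varepsilon\Sigma)$. Each unit of supply in these pieces is frozen through one depot, at a scale at most $\varepsilon\theta b$. It was active when that depot received its expiry scale.

The depot has $O(\ell/b)$ cubes, and each then held at most $h$ blue tails. These units contribute $O(\varepsilon\theta b\cdot h\ell/b)=O(\varepsilon q\ell)$. Charge this to the $q$ arrows of the tube frozen in the partial piece.

Any other unit was then the tail of a red arrow of a later slab, which had not yet moved in that phase. Charge $\varepsilon b\le\varepsilon\lambda_j^2r$ to this arrow. A long arrow is charged for at most one unit per phase, hence $O(\varepsilon r)$ in total. This proves (b).

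**Step 5: tubes overlap little.** The *core* of a tube is
$$\{z:\ |t(z)-(m+\tfrac52)\ell|\le\ell/4,\ |\zeta(z)|\le\delta\ell/2\}\subseteq Z.$$
Put $H=\delta^{d-1}r^d$. The core has volume $\Omega(\lambda^{2d}H)$, and lies within distance $O(N)$ of the origin.

Let $z$ be in the cores of two tubes $\tau,\tau'$ of the same class $j$, at scales $r\ge r'$. Let $y$ be a head of $\tau$, and $x_0'$ an anchor of $\tau'$. By (11),
$$\sigma(x_0',z)+\sigma(z,y)\lesssim\delta^2r.\tag{12}$$

*Same phase.* The two tubes have the same slab index. By (12), (5) and (8), their slopes differ by $O(\delta/\lambda)$. Given $z$ and the slope, there are $O(1)$ choices of $p$. So $z$ lies in $O(\lambda^{-d})$ cores of one phase.

Now take a family of tubes of class $j$ in which the cores through any point come from at most $\Lambda$ scales. Comparing volumes gives
$$\sum H\lesssim\Lambda\,\lambda^{-3d}\,n.\tag{13}$$

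*Distant scales.* There is $c_1=c_1(d)>0$ with the following property.

> (∗) If $r'\le c_1\lambda^2r$, and the depot of $\tau$ holds no active tail when the phase of $\tau'$ starts, then the two cores are disjoint.

Indeed, suppose they share a point $z$. With $\ell'=\lambda^2r'$, we have $|x_0'-z|\lesssim\ell'\le c_1\ell$ and $\sqrt{r\ell'}\le\sqrt{c_1}\,\ell$. By (12), (6) and (8), the offset of $x_0'$ with respect to $\tau$ is at most
$$\delta\ell/2+O(\delta\ell')+O(\delta\sqrt{r\ell'}).$$
For small $c_1$, the active tail $x_0'$ then lies in the cylinder $Z$ of $\tau$, a contradiction.

**Step 6: summation.** Call $\mathrm{osc}(f_i)+r_i\beta_i$ the *price* of piece $i$. By Step 4, a piece of a tube lies in a cylinder of length $O(r)$ and radius $O(\delta r/\lambda)$. Since $\delta r\ge1$, its bulk is $O(\lambda^{-d}H)$. Below, $\operatorname{poly}(j)$ denotes a polynomial depending only on $d$.

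*Pushed pieces.* By (10), the tails are covered by $O(1/\delta)$ cubes of side $\delta r$. Lemma 3 bounds the oscillation by $O(H/\delta)$.

When a tail $x^*$ is frozen in a push, $(x^*+\Gamma)\cap S_m$ holds no active tail. This follows from the choice of the largest time and from $\Gamma+\Gamma\subseteq\Gamma$. Taking the minimum over the tails of the piece, define
$$\gamma(\xi)=\min_{x^*}\big(t(x^*)+|\xi-\zeta(x^*)|/\delta\big).$$
Tails of the piece satisfy $\gamma(\zeta)\le t<(m+1)\ell$. Tails of later pieces satisfy $t\le\gamma(\zeta)$ or $t\ge(m+1)\ell$.

A cube $Q_z$ counted in $\beta_i$ therefore meets the graph $t=\gamma(\zeta)$ or the hyperplane $t=(m+1)\ell$, at offset $O(\delta r)$. The function $\gamma$ is $(1/\delta)$-Lipschitz, and the coordinates $(t,\zeta)$ are bi-Lipschitz with bounded constants. So these cubes lie in a set of volume $O((\delta r)^{d-1}/\delta)$. The price is $O(H/\delta)$.

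A tube has a pushed piece only if its depot has no active tail left. By (∗), (13) applies to these tubes with $\Lambda\lesssim\log(2/\lambda)$. Pushed pieces of class $j$ thus have total price and bulk at most $\operatorname{poly}(j)\,n/\delta_j$.

*Pieces taken from a cube.* A full, partial or expired piece takes the active tails in a cube of some side $s$, possibly only up to a coordinate hyperplane. A cube $Q_z$ counted in $\beta_i$ meets the boundary of this cube or its section by the hyperplane. So $\beta_i\lesssim s^{d-1}$. With Lemma 3, the price is $O(rs^{d-1})$.

*Full pieces.* For fixed $j$, the side $b$ does not increase with time. Each cube $A$ holds an active tail before its piece is formed, and none afterwards. Being dyadic, these cubes are therefore disjoint, and their total volume is $O(n)$. Since $rb^{d-1}\le H\lesssim b^d/(\delta\lambda^{2d})$, full pieces of class $j$ have total price and bulk at most $\operatorname{poly}(j)\,n/\delta_j$.

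*Expired pieces.* Their cubes are disjoint for the same reason. Each piece has price and bulk $O(r^d)$, so the total is $O(n)$.

*Partial pieces.* A tube has at most one. Let $s$ be the side of $A'$. If $s>1$, every dyadic cube of side $s/2$ in $A$ has fewer than $q$ blue tails. Then $h<q(2b/s)^d$, that is, $s<2b\,\theta^{1/d}$. Since $d\ge2$, in all cases the price is
$$O(r+\sqrt\theta\,H)=O\Big(\frac H{\delta r}+\sqrt\theta\,H\Big).$$

For the first term, apply (13) at each scale with $\Lambda=1$, and sum the geometric series in $1/(\delta r)\le1$. This gives $\operatorname{poly}(j)\,n$.

For the second term, group the tubes according to the integer $i\ge0$ with $2^{-i-1}<\theta\le2^{-i}$. Their depots hold no active tail during the phases of scales $r'\le\varepsilon\theta b$. As $b\ge\sqrt\varepsilon\lambda^2r/4$, property (∗) lets us apply (13) with $\Lambda\lesssim i+J$. The total is at most
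$$\operatorname{poly}(j)\,n\sum_{i\ge0}2^{-i/2}(i+J)\le\operatorname{poly}(j)\,Jn.$$

There are $O(J)$ scales with $r\le\varepsilon^{-2}$. By (13), partial pieces of class $j$ at these scales also have total bulk at most $\operatorname{poly}(j)\,Jn$.

*Total.* The last piece has price $O(nr_{k+1})=O(n/\sqrt\varepsilon)$. Moreover
$$\sum_{j=1}^J\operatorname{poly}(j)\Big(\frac{n}{2^j\sqrt\varepsilon}+Jn\Big)\lesssim\frac n{\sqrt\varepsilon},$$
because $\varepsilon^{-1/2}=2^J$. This proves (d) and the first bound in (c).

Finally, if $Q_z$ holds tails of only one piece $i$, then $f(Q_z)=f_i(Q_z)$. If it holds tails of several, let $i$ be the first. Then $\operatorname{diam}f(Q_z)\lesssim r_i$, and $z$ is counted in $\beta_i$. This bounds $\mathrm{osc}(f)$. □

### 7.4 Proofs for the approximation scheme – section 4.3

*Proof of Lemma 5.* A *source* is a pair $a=(x,i)$ with $f_i(x)\neq\emptyset$. Put $D_a=\operatorname{diam}f_i(x)$. By Lemma 4(c),
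$$\sum_a(1+D_a)\lesssim n+\sum_i(\beta_i+\mathrm{osc}(f_i))\lesssim n/\sqrt\varepsilon.$$
We reroute the flow so that each source serves a set $F_a$ lying within distance $O(D_a)$ of $f_i(x)$, with
$$\sum_a\mathrm{st}(F_a)\lesssim n/\sqrt\varepsilon.\tag{14}$$

*The last piece.* Cancel cycles in its support, each time in a direction that does not increase the cost. This leaves $O(n)$ edges of length $O(\varepsilon^{-1/2})$. By (S1), its sources satisfy (14).

*Other pieces with $r_i\le\varepsilon^{-2}$.* Leave them unchanged, and use Lemma 3 with Lemma 4(d).

*Other pieces with $r_i>\varepsilon^{-2}$.* Put $\rho_a=\min(D_a,\varepsilon r_i)$. For each power of two $s\ge1$, in decreasing order, treat together the sources of these pieces with $\rho_a\ge s$:

1. Aggregate their flow by dyadic cubes of side $s$ on the demand side, and measure costs to the cube centres.
2. Cancel cycles, without increasing this cost, until the graph between sources and cubes is a forest.
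3. Inside each cube, distribute the flow so that each demand node receives the same total as before.

This raises the true cost by at most $\sqrt d\,s$ per unit of mass. Over all $s$, the increase is $O(\varepsilon\sum_{i\le k}r_i\|f_i\|)=O(\varepsilon W)$.

The step at side $s$ creates no new incidence between a source and a dyadic cube of side at least $s$. So $F_a$ lies within $O(D_a)$ of $f_i(x)$, and the forests remain forests. Counting their edges gives
$$\sum_{a:\,\rho_a\ge s}(k_s(F_a)-1)\lesssim n/s^d.\tag{15}$$

Now apply (S3). By (15), the terms with $s\le\rho_a$ total $O(\sum_sn/s^{d-1})=O(n)$. If $\rho_a=D_a$, the terms with $s>\rho_a$ total $O(D_a)$.

Otherwise $\rho_a=\varepsilon r_i>1/\varepsilon$. Let $s_a$ be the power of two in $(\rho_a/2,\rho_a]$. Since $k_s$ does not increase with $s$, and $\operatorname{diam}F_a\lesssim r_i$, the terms with $s>\rho_a$ total $O\big((s_a/\varepsilon)(k_{s_a}(F_a)-1)\big)$. By (15), their sum over these sources is
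$$O\Big(\sum_{s>1/(2\varepsilon)}\frac{n}{\varepsilon s^{d-1}}\Big)=O(n).$$
This proves (14).

Let $f'$ be the new plan. The set $f'(Q_z)$ is the union of the sets $F_{(x,i)}$ with $x\in Q_z$. For fixed $i$ there are $O(1)$ of them, and (S1) joins them with $O(1+\operatorname{diam}f_i(Q_z))$ nodes. Each piece present in $Q_z$, except the last one present, is joined to the next with $O(r_i)$ nodes. In that case $z$ is counted in $\beta_i$. Summing over $z$, we conclude by (14) and Lemma 4(c). □

*Proof of Theorem 1.* Part 2 is Lemma 1.

For part 1, suppose first that the masses are rational, and scale them to integers. Apply Lemmas 4 and 5 with a parameter $4^{-J}$ of order $\varepsilon$, smaller by a sufficient constant factor. This gives plans $f$ and $f'$, both of cost at most $(1+\varepsilon/2)W$, with
$$\mathrm{osc}(f)\lesssim n/\sqrt\varepsilon,\qquad\sum_z\mathrm{st}(f'(Q_z))\lesssim n/\sqrt\varepsilon.\tag{16}$$

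For real masses, approximate them by rational ones and take convergent subsequences of plans. The optimum $W$ is continuous in the masses. The support of a limit is eventually contained in the supports of the approximations, and both quantities in (16) are monotone in the support. So the same conclusion holds.

An optimal plan supported on a forest has $\sum_z\mathrm{st}\lesssim nN$. Apply Lemma 2 to that plan or to $f'$, whichever has the better bound. For every $\eta>0$ we obtain a connected plan of the required size with
$$\mathrm{cost}\le(1+\varepsilon/2)W+\eta.\tag{17}$$
This holds even if $W=0$. If $W>0$, take $\eta=\varepsilon W/2$. □

*Proof of Lemma 6.* If $\varepsilon<N^{-2}$, only an optimal forest and Lemma 2 are needed. Otherwise there are $O(\log^2N)$ phases.

Start from an optimal forest, and store identical arrows as a bundle with a multiplicity. Only the weights need to be stored, since the ancestor sets serve only in the analysis. Swapping two bundles as far as possible exhausts one of them and creates one active bundle. So there are always $O(n)$ active bundles, and $O(n)$ tubes per phase.

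The bundles created by a relay lie outside the depot, so a tube needs $O(n)$ such swaps for its relays. Those created while pushing a red bundle at $x$ lie outside $x+\Gamma$, so each red bundle needs $O(n)$ swaps.

The other operations are polynomially many cycle cancellations and transportation problems of polynomial size, which are strongly polynomial [13]. In Lemma 2, the standard $2$-approximation of Steiner trees suffices. □

*Proof of Corollary 2.* Let $f^*$ be an optimal flow without size and connectivity constraints, and let $F>0$ be its mass. For small $\eta>0$, the flow
$$(1-\eta)f^*_{xy}+\eta F\,\frac{X_xY_y}{\sum X\sum Y}$$
has mass $F$, respects the supplies and demands, and has positive marginals. Apply (17) to these marginals. For small $\eta$, this settles `EMD-FCC`. For `EMD-CCC`, the cost is at most $1+\varepsilon$ times the bound. Dividing the flow by $1+\varepsilon$ makes it admissible without changing its support. □

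### 7.5 Proofs for Monge's problem – section 5

We use two standard facts [2]. A uniformly bounded sequence of maps with total variation at most $C$ has a subsequence converging almost everywhere to a map with total variation at most $C$. Also, $\int|T(x+be_2)-T(x)|\,dx\le b|DT|$, where the integral is over the points $x$ such that $x$ and $x+be_2$ lie in the cube.

*Proof of Theorem 2.* Cut $[0,1]^d$ into $n=N^d$ equal cells, indexed by the grid. Let $X_x$ and $Y_x$ be the $\mu$-mass and $\nu$-mass of cell $x$, each increased by $1/(nN)$. The optimum $W^N$ of this instance satisfies $W^N/N\to W_1(\mu,\nu)$.

By (16), there is a plan $f^N$ of cost at most $(1+\varepsilon)W^N$, with $\mathrm{osc}(f^N)\lesssim n/\sqrt\varepsilon$. On cell $x$, set $T_N=y/N$ for some $y\in f^N(x)$, and set $o_N=\operatorname{diam}f^N(Q_x)/N$. Faces of cells have area $N^{1-d}$, so
$$|DT_N|\le d\,\frac{\mathrm{osc}(f^N)}n\lesssim\varepsilon^{-1/2},\qquad\int o_N\,dx\le\frac{\mathrm{osc}(f^N)}{nN}\to0.$$
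Along a subsequence, $T_N\to T$ almost everywhere, with $|DT|\lesssim\varepsilon^{-1/2}$. Since $o_N\le\sqrt d$ and $\mu$ is absolutely continuous, $\int o_N\,d\mu\to0$. Hence, for every Lipschitz function $\varphi$,
$$\sum f^N_{xy}\,\varphi(x/N,y/N)\longrightarrow\int\varphi(x,T(x))\,d\mu.$$
Functions of $y$ alone give $T_\#\mu=\nu$. The choice $\varphi(x,y)=|x-y|$ gives the cost bound.

For the converse, use the construction of Lemma 1 on the unit cube, with layers of thickness $b=K\sqrt\varepsilon\le\kappa$. The density of $\nu$ is $1+\frac12\operatorname{sign}(y_1-\frac12)$ on the loaded layers, and $1$ elsewhere. The derivation of (1) did not use connectivity. It holds with $n=N=1$ and integrals in place of sums, and gives
$$\frac1{80}\le\int_{\text{loaded}}|T(x+be_2)-T(x)|\,dx\le b\,|DT|.\qquad\square$$

*Proof of Corollary 3.* Apply Theorem 2 with $\varepsilon=\eta^{2/3}$. For sharpness, take the lower bound instance for this $\varepsilon$, which has $W_1\ge1/40$. Every transport map either has excess cost at least $\varepsilon/40$, or satisfies $\eta|DT|\ge c_d\,\eta^{2/3}$. □
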